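# How Many Users Can a STAR-RIS Put in Order? Sharp Thresholds for Integrated NOMA and Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simultaneously transmitting and reflecting reconfigurable intelligent surface (STAR-RIS) can help non-orthogonal multiple access (NOMA) and over-the-air federated learning (AirFL) share an uplink. The surface is required to arrange the gains of $N$ NOMA users in a prescribed order and to keep $K$ AirFL users below all of them. This paper determines when $M$ elements can do so, for symmetric Rayleigh users and a line-of-sight link from the surface to the base station. We prove that i) without AirFL users, the threshold is $N=M+(\ln(4\pi/e)+o(1))M/\ln M$, and freezing the element modes changes the constant to $\ln(2\pi/e)$; ii) AirFL users affect only this constant, through an explicit formula, until $K/N$ reaches a critical value, beyond which strictly more than one element per NOMA user is needed; and iii) the critical value is about $4.98$ with mode switching and $1.62$ with frozen modes. Moreover, $(1+o(1))\log_2M$ phase bits are necessary and sufficient to attain the threshold.

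**Index Terms**—Non-orthogonal multiple access, over-the-air federated learning, STAR-RIS, decoding order, phase transition.

## I. Introduction

Successive interference cancellation usually decodes users in the order of their channel gains. A reconfigurable intelligent surface (RIS) turns this order into a design variable. Ni, Liu, Eldar, Yang and Tian [1] use this freedom to serve NOMA and AirFL users together. Their base station (BS) decodes the NOMA users in a fixed order and reads the aggregated gradient from the remaining signal. The STAR-RIS must produce the corresponding order of gains [1, Eq. (8)], and the design is optimized under this constraint. When the constraint can be met is not examined.

Earlier work shows that a surface can change the order of paired users [2] and proposes rules for selecting an order [3]. A recent study of the NOMA–AirFL uplink cautions that phase control need not be able to rank all gains [4]. Element counts have been studied mainly for complex linear targets. Phase transitions were observed numerically for interference nulling [5] and signal synthesis [6], order-wise conditions for nulling are given in [7], and prescribed line-of-sight channel matrices are treated in [8]. These results do not determine a threshold for ordering.

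The closest mathematical result is Cover's count of linearly inducible orderings [9]. It implies that a linear score with $M$ real parameters can realize a prescribed order of only $M+(1+o(1))\ln M$ independent Gaussian points; see also [10]. For polynomial scores such as channel gains, direct sign-pattern counting [11] gives a necessary condition of the form $N=O(M)$, but no achievability result. We know of no previous determination of even the first-order threshold for a surface.

### A. Motivations and Challenges

We ask how many users a STAR-RIS can order, how much of this ability the AirFL users consume, and what mode switching adds. There are two difficulties.

- **An order is not a system of equations:** It consists of many inequalities, and counting variables does not decide whether they can hold. We will see that the number of ordered users can exceed the number of phases by almost a linear amount.
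- **Feasible configurations are strongly correlated:** Near the threshold, consecutive normalized gains differ by roughly $1/M$. A sharp result requires control of pairs of configurations at every distance, including pairs that nearly coincide.

### B. Contributions and Organization

We obtain three results.

- **Two-term threshold:** We prove matching achievability and converse bounds of the form $N=M+(c+o(1))M/\ln M$, with $c$ explicit. The surplus over $M$ is much larger than the logarithmic surplus of linear scores.
- **Critical AirFL load:** We determine the exact ratio $K/N$ up to which one element per NOMA user suffices. Mode switching adds exactly $\ln2$ to $c$, which triples this ratio.
- **Phase resolution:** We determine the required number of phase bits to within $O(\log\log M)$.

The achievability proof draws on ideas developed for the symmetric perceptron: the second moment method [12], and the exposure of constraints one at a time, due to Perkins and Xu [13] and refined by Altschuler [14]; see also [15]. The converse uses a smoothed form of the Kac–Rice counting idea.

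Section II gives the model and Section III states the threshold. Section IV presents the two bounds, Section V evaluates the constants, and Section VI concludes. All proofs are in the appendices.

## II. System Model

### A. Network and Channel Model

A single-antenna BS serves NOMA users $1,\dots,N$ and AirFL users $N+1,\dots,N+K$. User $u$ lies on side $s(u)\in\{R,T\}$ of a STAR-RIS with $M$ elements. A configuration $\omega=(S,\boldsymbol\theta)$ consists of the set $S$ of reflecting elements and one phase per element. Write $S_R=S$ and $S_T=S^c$. The combined channel is

$$
\bar h_u(\omega)=\sqrt d\,g_{u0}+\sum_{i\in S_{s(u)}}g_{ui}e^{j\theta_i},\tag{1}
$$

where $d>0$ is the fixed ratio of the direct-link power to the cascaded power through one element.

We treat two architectures from [1], indexed by $\sigma$. With **mode switching** ($\sigma=1$), any $S$ may be selected. With **frozen modes** ($\sigma=0$), $S$ is a fixed set of size $M/2$. The latter is the conventional-RIS benchmark of [1].

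### B. Decoding-Order Constraint

The network is *feasible* if some configuration, chosen with full channel knowledge, satisfies

$$
|\bar h_1|^2\ge|\bar h_2|^2\ge\cdots\ge|\bar h_N|^2\ge|\bar h_k|^2\qquad\text{for all }k>N.\tag{2}
$$

Deleting users of either type preserves feasibility.

## III. Threshold Analysis

### A. Basic Assumptions

**Assumption 1 (Symmetric fading).** The $g_{ui}$ are independent $\mathcal{CN}(0,1)$ variables.

**Assumption 2 (Balanced sides).** The numbers $M,N,K$ are even, and each side contains half of the users of each type. The sides may be interleaved arbitrarily in (2), independently of the fading.

Assumption 1 is the channel model of [1] with common user path losses and a purely line-of-sight BS–RIS link, whose phases are absorbed into the $g_{ui}$.

### B. Feasibility Threshold

Put $A_\sigma=\frac12\ln(8\pi^2/e)+\sigma\ln2$. For $\alpha\ge0$, define

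$$
c_\sigma(\alpha)=A_\sigma+\max_{x>0}\Big\{\tfrac12\ln x-x+\alpha\ln(1-e^{-x})\Big\}.\tag{3}
$$

The proofs also use the constants $(\bar x_0,\bar a_0)=(1.3,\,0.523)$ and $(\bar x_1,\bar a_1)=(2.04,\,0.704)$.

**Lemma 1 (Ordering exponent).** *The maximizer in (3) is the unique solution $x_\alpha\ge1/2$ of*

$$
\alpha=(e^x-1)\Big(1-\frac1{2x}\Big).\tag{4}
$$

*The function $c_\sigma$ is strictly decreasing and has a unique zero $\alpha_\sigma$. If $\alpha<\alpha_\sigma$, then $x_\alpha<\bar x_\sigma$ and $-\alpha\ln(1-e^{-x_\alpha})<\bar a_\sigma$.*

*Proof:* Appendix A.

**Theorem 1 (Sharp ordering threshold).** *Under Assumptions 1 and 2, let $M\to\infty$ and $K/N\to\alpha\in[0,\infty)$. Fix $\epsilon>0$.*

1. *If $\alpha<\alpha_\sigma$ and $N\le M+(c_\sigma(\alpha)-\epsilon)M/\ln M$, the probability of feasibility tends to one.*
2. *If $\alpha\le\alpha_\sigma$ and $N\ge M+(c_\sigma(\alpha)+\epsilon)M/\ln M$, it tends to zero.*
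3. *If $\alpha>\alpha_\sigma$, there is $\epsilon_0=\epsilon_0(\alpha,\sigma,d)>0$ such that it tends to zero whenever $N\ge(1-\epsilon_0)M$.*

*Proof:* Appendix G.

In particular, $c_0(0)=\ln(2\pi/e)$ and $c_1(0)=\ln(4\pi/e)$. To interpret these constants, consider the expected number of configurations that equalize $M$ gains. Each element contributes a phase range $2\pi$, a Jacobian factor $(2e)^{-1/2}$, and the peak Rayleigh density $\sqrt{2/e}$. Their product is $2\pi/e$, and the choice of mode doubles it. Each further NOMA user costs a factor of about $M$, whereas an AirFL user costs only a constant factor.

**Corollary 1 (Phase resolution).** *In the setting of part 1, suppose that $N\ge M$ and that each phase is a multiple of $2\pi/2^b$. The probability of feasibility tends to one if $b\ge\log_2M+4\log_2\ln M$, and to zero if $b\le\log_2M-4$.*

*Proof:* Appendix G.

## IV. Converse and Achievability Bounds

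### A. Converse Bound

Let $\mathcal G$ be the event that $\max|g_{ui}|\le\ln M$ and that the matrix $(g_{ui})$ has operator norm at most $C_\alpha\sqrt M$. Standard Gaussian bounds let us fix $C_\alpha$ so that $\mathbb P(\mathcal G)\to1$ whenever $N+K\le(\alpha+2)M$.

**Lemma 2 (Rounding).** *Suppose that $N+K=O(M)$, $\max|g_{ui}|\le\ln M$, and $M$ is large. For any integer $Q\ge\sqrt M$, the phases of any configuration can be rounded to multiples of $2\pi/Q$ so that every $\bar h_u$ changes by at most $\sqrt{|S_{s(u)}|}\,(\ln M)^2/Q$.*

**Lemma 3 (Balanced modes).** *Let $N/M\to1$ and $K/N\to\alpha$. For large $M$, the probability that $\mathcal G$ holds and some configuration satisfying (2) gives a side at most $N/2-M/\sqrt{\ln M}$ elements is at most $e^{-M\sqrt{\ln M}/4}$.*

*Proofs:* Appendix B.

It therefore suffices to study one side with about $M/2$ elements.

**Lemma 4 (One-sided bound).** *Consider $n$ NOMA users, $k$ AirFL users and a fixed set of $m$ elements serving them. Suppose that $n/M\to1/2$, $m/M\to1/2$ and $k/n\to\alpha$. Let $\delta\to0$ with $M\delta\to\infty$. The probability that their channel submatrix has norm at most $C_\alpha\sqrt M$ and that some phases order them as in (2) is at most*

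$$
\delta^{\,n-m}\exp\big(nc_0(\alpha)+o(M)\big).
$$

*Proof:* Appendix C.

### B. Achievability Bound

Throughout this subsection, $K/N\to\alpha<\alpha_\sigma$ and

$$
N=M+(\gamma+o(1))\frac M{\ln M},\qquad 0<\gamma<c_\sigma(\alpha).
$$

Let $\mu$ be the uniform probability measure on admissible configurations with $|S|=M/2$. For each such configuration, $G_u(\omega)=|\bar h_u(\omega)|^2/(M/2+d)$ is exponential with mean one. With $\delta=1/(M\ln M)$, assign the bands

$$
\mathcal B_u=\begin{cases}x_\alpha+\delta\,[\,2(N-u)+1,\ 2(N-u)+2\,],&u\le N,\\ [0,x_\alpha],&u>N.\end{cases}\tag{5}
$$

If every $G_u$ lies in its band, then (2) holds with normalized gaps of at least $\delta$. Put $p_u=\mathbb P(G_u\in\mathcal B_u)$ and $\psi_u=\mathbf 1\{G_u\in\mathcal B_u\}/p_u$.

For two configurations, the squared channel correlation on side $s$ is

$$
r_s=\frac{|d+Z_s|^2}{(M/2+d)^2},\qquad Z_s=\sum_{i\in S_s\cap S'_s}e^{j(\theta_i-\theta_i')}.
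$$

Let $L_l$ be the Laguerre polynomials and $I_0$ the modified Bessel function. The Hille–Hardy formula [16] states that, for $0\le r<1$,

$$
\sum_{l\ge0}L_l(x)L_l(x')r^l=\frac{e^{-r(x+x')/(1-r)}}{1-r}\,I_0\Big(\frac{2\sqrt{xx'r}}{1-r}\Big).\tag{6}
$$

Denote its value at $x'=x$ by $\Gamma(x,r)$. Multiplied by $e^{-x-x'}$, (6) is the joint density of two normalized gains with squared channel correlation $r$. Hence

$$
\mathbb E[\psi_u(\omega)\psi_u(\omega')]=\kappa_u(r_{s(u)}),\qquad \kappa_u(r)=\sum_{l\ge0}\beta_{ul}^2r^l,\tag{7}
$$

where $\beta_{ul}=\mathbb E[L_l(G_u)\mid G_u\in\mathcal B_u]$. In particular, $1\le\kappa_u(r)\le\kappa_u(1)=1/p_u$.

To measure how rare a correlation is, put $\phi_0=I_0$, $\phi_1=(1+I_0)/2$, and

$$
\Omega(r)=\lambda(r)\sqrt r-\ln\phi_\sigma(\lambda(r)),\qquad
\lambda(r)=\begin{cases}2^{1+\sigma}\sqrt r,&r<1/2,\\ (1-r)^{-1}+\sigma,&r\ge1/2.\end{cases}
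$$

**Lemma 5 (Correlation inequalities).** *For an AirFL user, $\ln\kappa_u(r)\le-r\ln(1-e^{-x_\alpha})$. Moreover, let $x\in[1/2,\bar x_\sigma]$, $a\in[0,\bar a_\sigma]$ and $c=A_\sigma+\frac12\ln x-x-a$. Then*

$$
\ln\Gamma(x,r)+ar-\Omega(r)\le\begin{cases}-r/200,&0\le r<1/2,\\ -(2r-1)c-(1-r)/100,&1/2\le r<1.\end{cases}\tag{8}
$$

*Proof:* Appendix D.

The right side of (8) tends to $-c$ as $r\to1$. This is why achievability meets the converse for every load below $\alpha_\sigma$.

**Lemma 6 (Weighted second moment).** *There are constants $\eta,C_1>0$ such that, for large $M$,*

$$
\iint e^{\eta M(r_R+r_T)}\prod_u\kappa_u(r_{s(u)})\,d\mu\,d\mu\le M^{C_1}.
$$

*Proof:* Appendix E.

The usual second moment inequality now gives only a polynomially small lower bound on the success probability. The exponential weight lets us raise it to $1-o(1)$.

**Lemma 7 (Existence).** *With probability tending to one, some configuration has $G_u\in\mathcal B_u$ for every $u$.*

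*Proof:* Appendix F.

## V. Numerical Evaluation

Table I evaluates (3) and (4). A positive exponent is the coefficient of $M/\ln M$ in the threshold. A negative exponent means that one element per NOMA user is insufficient.

**Table I: Ordering exponents**

| $\alpha$ | $x_\alpha$ | Frozen modes, $c_0$ | Mode switching, $c_1$ |
|---|---|---|---|
| 0 | 0.500 | 0.838 | 1.531 |
| 1 | 1.061 | 0.228 | 0.921 |
| 2 | 1.411 | −0.114 | 0.580 |
| 4 | 1.866 | −0.542 | 0.151 |
| 5 | 2.032 | −0.696 | −0.002 |

The critical loads are $\alpha_0\approx1.62$ and $\alpha_1\approx4.98$. At $K=N$, the ratio simulated in [1], mode switching quadruples the surplus over $M$. At $M=N$ and $K=4N$, the probability of feasibility tends to one with mode switching and to zero with frozen modes.

## VI. Conclusions and Future Work

We determined the two-term threshold for the decoding-order constraint of the integrated NOMA and AirFL uplink, together with the exact AirFL load at which one element per NOMA user stops being enough. The converse also applies to any design problem that includes (2). The achievability result concerns (2) alone, without rate or aggregation-error constraints. Three questions remain.

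- **Loads above the critical value:** For $\alpha>\alpha_\sigma$, the required ratio $M/N$ exceeds one, but we have not determined it.
- **Heterogeneous channels:** Unequal path losses, a finite Rician factor, and direct links comparable to the whole surface ($d$ of order $M$) are not covered.
- **Efficient configuration:** The proof establishes existence. We do not know whether a polynomial-time algorithm can approach the threshold.

## Appendix A: Proof of Lemma 1

The objective in (3) is strictly concave, and its stationarity condition is (4). The right side $\alpha(x)$ of (4) increases from zero to infinity on $[1/2,\infty)$. Thus $c_\sigma$ is continuous. It is strictly decreasing because $\ln(1-e^{-x})<0$, and $c_\sigma(0)>0$.

The function

$$
a(x)=-\alpha(x)\ln(1-e^{-x})=\Big(1-\frac1{2x}\Big)(e^x-1)\ln\Big(1+\frac1{e^x-1}\Big)
$$

is increasing. Direct evaluation gives $0.522<a(1.3)<0.523$ and $0.703<a(2.04)<0.704$. Since $A_0=1.68445\ldots$ and $A_1=2.37759\ldots$, both architectures satisfy

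$$
c_\sigma(\alpha(\bar x_\sigma))=A_\sigma+\tfrac12\ln\bar x_\sigma-\bar x_\sigma-a(\bar x_\sigma)<-0.006.
$$

Hence $\alpha_\sigma$ exists and is smaller than $\alpha(\bar x_\sigma)$. Monotonicity gives the remaining claims. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Round each phase independently to one of its two neighboring grid points, preserving its mean. The mean of its phasor then changes by at most $(2\pi/Q)^2$. For a user served by $m\le Q^2$ elements, the total bias is $O(\sqrt m\,\ln M/Q)$.

Each summand ranges over a set of diameter at most $2\pi\ln M/Q$. By Hoeffding's inequality, the fluctuation exceeds $\sqrt m(\ln M)^2/(2Q)$ with probability at most $4e^{-c'(\ln M)^2}$, for an absolute $c'>0$. A union bound over the users proves the lemma. ∎

*Lemma 3.* Put $n=N/2$, $Q=\lceil\sqrt M\rceil$ and $\tau=(\ln M)^2/Q$. Consider a side with $m\le n-M/\sqrt{\ln M}$ elements. On $\mathcal G$, its normalized amplitudes $|\bar h_u|/\sqrt{m+d}$ are at most $\sqrt{M+1}\ln M$.

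Round the ordered NOMA amplitudes to multiples of $\tau$. There are $o(M)$ levels, and hence at most $2^{n+o(M)}$ nonincreasing profiles. By Lemma 2, some grid configuration has all these amplitudes within $2\tau$ of one profile.

For fixed modes, grid phases and profile, this has probability at most $(4\tau)^n$, since the Rayleigh density is below one. The union bound for each $m$ and each side is

$$
2^MQ^m2^{n+o(M)}(4\tau)^n=Q^{m-n}e^{O(M\ln\ln M)}.
$$

Summing over $m$ and the two sides proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Fix $\varepsilon\in(0,1)$. Constants in this appendix may depend on $\varepsilon$, which tends to zero only after $M\to\infty$. Let $z_u=\bar h_u/\sqrt{m+d}$. For the NOMA users put $f_u=\sqrt{|z_u|^2+\varepsilon^2}$, and let $\mathbf J(\boldsymbol\theta)$ be the $n\times m$ Jacobian of $\mathbf f$.

**Step 1: There are few ordered profiles.** Suppose that the norm bound holds and that $\boldsymbol\theta^\circ$ orders the users. Round $\mathbf f(\boldsymbol\theta^\circ)$ upward to multiples of $\delta'=\sqrt{\delta/M}$, obtaining $\mathbf y$. Note that $\delta'=o(\delta)$ and $M\delta'\to\infty$.

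The vector $\mathbf y$ is nonincreasing, and the norm bound gives $\sum_u y_u=O(M)$. Thus $\mathbf y/\delta'$ is a partition of an integer of size $O(M/\delta')$. An integer $l$ has at most $e^{\pi\sqrt{2l/3}}$ partitions, so $\mathbf y$ belongs to a deterministic family of $e^{o(M)}$ profiles.

For each profile put $t=\|\mathbf y\|_2/\sqrt n$, and define

$$
\Psi_{\mathbf y}(\boldsymbol\theta)=\tfrac12\ln\det(\varepsilon^2\mathbf I+\mathbf J^\top\mathbf J)-\frac{\|\mathbf f-\mathbf y\|_2^2}{2\delta^2}-\frac1\varepsilon\sum_{u\ \mathrm{AirFL}}(|z_u|-t)_+,
$$

$$
W_{\mathbf y}=(2\pi\delta^2)^{-m/2}\int_{[0,2\pi)^m}e^{\Psi_{\mathbf y}(\boldsymbol\theta)}\,d\boldsymbol\theta.
$$

For the profile obtained from $\boldsymbol\theta^\circ$, the AirFL penalty vanishes at $\boldsymbol\theta^\circ$, because $t\ge\min_u y_u$.

**Step 2: Feasibility forces $W_{\mathbf y}\ge e^{-o(M)}$.** Keep the channels fixed. Write $\mathbf J^\circ=\mathbf J(\boldsymbol\theta^\circ)$ and draw

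$$
\boldsymbol\Delta\sim\mathcal N\big(0,\ \delta^2(\varepsilon^2\mathbf I+\mathbf J^{\circ\top}\mathbf J^\circ)^{-1}\big).
$$

Its covariance is at most $(\delta/\varepsilon)^2\mathbf I$. The matrix $\mathbf H$ with entries $g_{ui}/\sqrt{m+d}$, $i\ge1$, has bounded operator norm, and hence bounded row and column norms.

Write $\mathbf z(\boldsymbol\theta^\circ+\boldsymbol\Delta)-\mathbf z(\boldsymbol\theta^\circ)=\boldsymbol\ell+\mathbf e$, where $\boldsymbol\ell$ is the term linear in $\boldsymbol\Delta$. The bound $|e^{jv}-1-jv|\le v^2/2$ and Gaussian moments give

$$
\mathbb E|\ell_u|^4=O(\delta^4),\qquad \mathbb E\|\mathbf e\|_2^2=O(M\delta^4).
$$

We now bound the three terms of $\Psi_{\mathbf y}(\boldsymbol\theta^\circ+\boldsymbol\Delta)$.

- The map $z\mapsto\sqrt{|z|^2+\varepsilon^2}$ is $1$-Lipschitz and has a $1/\varepsilon$-Lipschitz gradient. The change in $f_u$ is therefore $(\mathbf J^\circ\boldsymbol\Delta)_u+O(|e_u|+|\ell_u|^2)$. Since $\mathbb E\|\mathbf J^\circ\boldsymbol\Delta\|_2^2\le m\delta^2$ and $\delta'=o(\delta)$, the quadratic penalty has mean at most $m/2+o(M)$.
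- The AirFL penalty has mean $O(M\delta)$.
- The change in $J_{ui}$ is at most $|H_{ui}|(|\ell_u+e_u|/\varepsilon+|\Delta_i|)$. Thus $\mathbb E\|\mathbf J-\mathbf J^\circ\|_F^2=O(M\delta^2)$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and $v\mapsto\frac12\ln(\varepsilon^2+v^2)$ is Lipschitz. The log-determinant therefore changes by $O(M\delta)$ in mean.

The differential entropy of $\boldsymbol\Delta$ is

$$
h(\boldsymbol\Delta)=\tfrac m2\ln(2\pi e\delta^2)-\tfrac12\ln\det(\varepsilon^2\mathbf I+\mathbf J^{\circ\top}\mathbf J^\circ).
$$

Also, $\mathbb E\|\boldsymbol\Delta\|_2^2/\delta=o(M)$. Jensen's inequality, in the form $\ln\int e^F\ge\mathbb EF(\boldsymbol\Delta)+h(\boldsymbol\Delta)$, yields

$$
\int_{\mathbb R^m}e^{\Psi_{\mathbf y}(\boldsymbol\theta^\circ+\mathbf v)-\|\mathbf v\|_2^2/\delta}\,d\mathbf v\ge(2\pi\delta^2)^{m/2}e^{-o(M)}.
$$

Since $\sup_v\sum_{l\in\mathbb Z}e^{-(v+2\pi l)^2/\delta}=1+o(1)$, periodicity gives $W_{\mathbf y}\ge e^{-o(M)}$. The error term is deterministic.

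**Step 3: The mean of $W_{\mathbf y}$.** Now fix $\mathbf y$ and $\boldsymbol\theta$, and average over the channels. Let $\mathbf v=(\sqrt d,1,\dots,1)^\top/\sqrt{m+d}$. The vector $(g_{u0},(g_{ui}e^{j\theta_i})_i)$ equals $z_u\mathbf v+\boldsymbol\xi_u$, where $\boldsymbol\xi_u\sim\mathcal{CN}(0,\mathbf I-\mathbf v\mathbf v^\top)$ is independent of $z_u$. Consequently,

$$
J_{ui}=\frac{\operatorname{Re}(j\bar z_u\xi_{ui})}{f_u\sqrt{m+d}}.
$$

Given $\mathbf z$, the rows of $\mathbf J$ are independent centered Gaussians. Their covariances are multiples, by factors at most one, of a common matrix bounded by $\mathbf I/(2m)$. A minor of order $i$ therefore has conditional mean square at most $i!(2m)^{-i}$.

Let $\nu=\max(n,m)$, so that $\binom\nu m=e^{o(M)}$. We have $\binom ml\le m^l/l!$ and $\binom n{m-l}(m-l)!\le\binom\nu m m!/l!$. The Cauchy–Binet formula gives

$$
\begin{aligned}
\mathbb E[\det(\varepsilon^2\mathbf I+\mathbf J^\top\mathbf J)\mid\mathbf z]
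&\le\sum_{l=0}^m\varepsilon^{2l}\binom ml\binom n{m-l}\frac{(m-l)!}{(2m)^{m-l}}\\
&\le\binom\nu m\frac{m!}{(2m)^m}\sum_{l\ge0}\frac{(2m^2\varepsilon^2)^l}{l!^2}
\le(2e)^{-m}e^{3m\varepsilon+o(M)}.
\end{aligned}\tag{9}
$$

The density of $f_u$ is at most $2fe^{-f^2+\varepsilon^2}$ on $f\ge0$. Completing the square gives

$$
\mathbb Ee^{-(f_u-y_u)^2/(2\delta^2)}\le\sqrt{2\pi}\,\delta\,e^{\varepsilon^2}\,2(y_u+\delta)e^{-y_u^2/(1+2\delta^2)}.
$$

Moreover, $\prod_u(y_u+\delta)\le(t+\delta)^n$, and each AirFL user contributes a factor at most $1-e^{-t^2}+\varepsilon$. Combining these bounds with the square root of (9),

$$
\mathbb EW_{\mathbf y}\le\delta^{n-m}\Big(\frac{2\pi}{\sqrt{2e}}\Big)^m e^{3n\varepsilon+o(M)}\Big[2(t+\delta)e^{-t^2/(1+2\delta^2)}\Big]^n(1-e^{-t^2}+\varepsilon)^k.
$$

Apply Markov's inequality, sum over the $e^{o(M)}$ profiles, and maximize over $t\ge0$. As $M\to\infty$ and then $\varepsilon\to0$, the exponent per NOMA user, apart from the factor $\delta^{n-m}$, tends to

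$$
\ln\frac{4\pi}{\sqrt{2e}}+\max_{t>0}\{\ln t-t^2+\alpha\ln(1-e^{-t^2})\}=c_0(\alpha).\qquad∎
$$

## Appendix D: Proof of Lemma 5

**Step 1: AirFL users.** Write $x=x_\alpha$, $p=1-e^{-x}$ and $q=1/(e^x-1)$. Then $\beta_{u1}=xq$ and $\sum_{l\ge1}\beta_{ul}^2=q$. Also $x^2q\le p$, because $x\le2\sinh(x/2)$. Bounding $r^l$ by $r^2$ for $l\ge2$ gives

$$
\kappa_u(r)\le1+qr-q(1-p)r(1-r).
$$

On the other hand, Taylor's formula and $\ln(1+q)\le q/\sqrt{1+q}$ give

$$
(1+q)^r\ge1+qr-r(1-r)\int_0^q\frac{q-v}{1+v}\,dv\ge1+qr-q(p^{-1/2}-1)r(1-r).
$$

The inequality $p^{-1/2}+p\le2$ holds on $[(3-\sqrt5)/2,1]$. This interval contains $p$, since $p\ge1-e^{-1/2}>0.39$. Hence $\kappa_u(r)\le(1+q)^r=p^{-r}$.

**Step 2: Small correlations.** Suppose that a power series $P$ has nonnegative coefficients, with $P(0)=1$, $P'(0)\le s$ and $P(1/2)\le1+s/2+s^2/8$. Convexity of $(P(r)-1)/r$ then gives

$$
P(r)\le1+sr+s^2r^2/2\le e^{sr},\qquad0\le r\le1/2.
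$$

Since $\ln I_0$ is convex, $\ln\Gamma(x,r)$ is convex in $x$. The series $\Gamma(x,1/2)=2e^{-2x}\sum_l(2x^2)^l/l!^2$ gives

$$
\Gamma(0.5,1/2)<1.153,\qquad\Gamma(1.3,1/2)<1.274,\qquad\Gamma(2.04,1/2)<1.845.
$$

The coefficient of $r$ in $\Gamma(x,r)$ is $(1-x)^2$.

For $\sigma=0$, take $P(r)=\Gamma(x,r)I_0(2\sqrt r)$ and $s=1.47$. Here $P'(0)\le1.25$ and $P(1/2)<1.274\cdot1.567<2.005$. The left side of (8) is at most $(1.47+0.523-2)r$.

For $\sigma=1$, comparison of coefficients gives $\phi_1(\lambda)\le e^{\lambda^2/8}$, so $\Omega(r)\ge2r$. Take $P(r)=\Gamma(x,r)$ and $s=1.29$, for which $P'(0)<1.09$ and $1+s/2+s^2/8>1.853$. The left side of (8) is at most $(1.29+0.704-2)r$. Both bounds are at most $-r/200$.

**Step 3: A Bessel estimate.** We claim that, for every $z>0$,

$$
\ln I_0(z)\le z-\tfrac12\ln(2\pi z)+0.225/z.\tag{10}
$$

Indeed, $I_0(z)^2=\sum_lw_l^2(2z)^{2l}/(2l)!$ with $w_l=4^{-l}\binom{2l}l$. The sequence $(l+1/4)w_l^2$ increases to $1/\pi$. Thus, for $l\ge1$,

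$$
w_l^2\le\frac2\pi\Big(\frac1{2l+1}+\frac{0.9}{(2l+1)(2l+2)}\Big).
$$

Summing, and correcting the term $l=0$, gives

$$
I_0(z)^2\le\frac2\pi\Big(\frac{\sinh2z}{2z}+0.9\,\frac{\cosh2z-1}{4z^2}\Big)+1-\frac{2.9}\pi.
$$

Since $z^3e^{-2z}<0.17$, we obtain $2\pi ze^{-2z}I_0(z)^2\le1+0.45/z+0.1/z^2\le e^{0.45/z}$, which is (10).

**Step 4: Large correlations.** Put $t=1-r\in(0,1/2]$ and $y=1/(1+\sqrt r)\in[1/2,0.586]$, so that $y=(1+ty^2)/2$. Apply (10) to (6), and use $-\frac14\ln(1-t)\le0.347t$. This gives

$$
\ln\Gamma(x,r)\le-\tfrac12\ln t+x-\tfrac12\ln(4\pi x)+t\Big(0.347+\frac{0.16}x-xy^2\Big).\tag{11}
$$

Applying (10) at $\lambda=(1+\sigma t)/t$ gives

$$
\Omega(r)\ge-\tfrac12\ln t+\tfrac12\ln(2\pi/e)+\sigma\ln2-t(y^2/2+E_\sigma),\tag{12}
$$

with $E_0=0.225$ and $E_1=y+0.124$. To justify $E_1$, note that direct substitution produces

$$
y+\Big[\frac{0.225}{1+t}-\frac{\ln(1+t)}{2t}\Big]+(\lambda-1)\ln\Big(1+\frac1{I_0(\lambda)}\Big).
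$$

The bracket is at most $0.225/(1+t)-1/(2+t)\le-1/4$. Here $\lambda\ge3$, and convexity gives $I_0(\lambda)\ge4.88+3(\lambda-3)$. Hence the last term is at most

$$
\frac{\lambda-1}{\sqrt{I_0(\lambda)(I_0(\lambda)+1)}}\le(2.44\cdot2.94)^{-1/2}<0.374.
$$

By (11) and (12), the left side of (8) is at most $-c+tB$, where

$$
B=0.347+0.16/x-(x-\tfrac12)y^2+E_\sigma-a.
$$

The quantity $2c-B$ is concave in $x$ and decreasing in $a$. It therefore suffices to evaluate it at $a=\bar a_\sigma$ and at the two endpoints in $x$. At $x=\bar x_\sigma$ the worst case is $y=1/2$, and at $x=1/2$ we use $y\le0.586$. The resulting lower bounds are:

| | $x=1/2$ | $x=\bar x_\sigma$ |
|---|---|---|
| $\sigma=0$ | 0.26 | 0.013 |
| $\sigma=1$ | 0.98 | 0.019 |

Thus $B\le2c-0.01$, which proves (8). ∎

## Appendix E: Proof of Lemma 6

**Step 1: The integrand.** Define

$$
F_s(r)=\eta Mr+\sum_{u:\,s(u)=s}\ln\kappa_u(r).
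$$

We show that, for a sufficiently small $\eta>0$ and all large $M$,

$$
F_s(r)\le\tfrac M2\,\Omega(r),\qquad0\le r<1.\tag{13}
$$

For a NOMA user, Jensen's inequality in (7) gives $\kappa_u(r)\le\max_{x\in\mathcal B_u}\Gamma(x,r)$. All NOMA bands lie in $[x_\alpha,x_\alpha+o(1)]$.

Consider $M/2$ of the NOMA users on side $s$, together with its $K/2$ AirFL users. By Lemma 1, we may apply Lemma 5 with $a=-(K/M)\ln(1-e^{-x_\alpha})$ and $c=c_\sigma(\alpha)+o(1)$. These users contribute at most $M\Omega(r)/2$ plus $M/2$ times the right side of (8).

There remain $(N-M)/2$ NOMA users. Fix $r_1\in(1/2,1)$ with $(2r_1-1)c_\sigma(\alpha)>\gamma$.

- For $r\le r_1$, each remaining user contributes at most $r\kappa_u(r_1)/r_1=O(r)$. Their total is $o(M)r$, while the right side of (8) is at most a fixed negative multiple of $r$.
- For $r>r_1$, each contributes at most $\ln(1/p_u)=(1+o(1))\ln M$. Their total is at most $(\gamma+o(1))M/2$, while the right side of (8) is below $-\gamma$ by a fixed positive amount.

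This proves (13).

**Step 2: The correlation tail.** Draw $\omega,\omega'$ independently from $\mu$. Given $S$ and $S'$, the variables $Z_R$ and $Z_T$ are independent sums of $|S\cap S'|$ uniform unit phasors each. Rotation invariance gives

$$
\mathbb E\big[I_0(\lambda|Z_R|)I_0(\lambda'|Z_T|)\big]=\mathbb E\big[(I_0(\lambda)I_0(\lambda'))^{|S\cap S'|}\big]\le(M+1)\big(\phi_\sigma(\lambda)\phi_\sigma(\lambda')\big)^{M/2}.
$$

The inequality is immediate for $\sigma=0$. For $\sigma=1$, note that $2|S\cap S'|$ counts the elements whose modes agree. Generate $S'$ by fair coin tosses conditioned on $|S'|=M/2$, an event of probability at least $1/(M+1)$. With $w=\sqrt{I_0(\lambda)I_0(\lambda')}$, the expectation is at most $(M+1)((1+w)/2)^M$. Finally, $(1+w)/2\le\sqrt{\phi_1(\lambda)\phi_1(\lambda')}$ by Cauchy–Schwarz.

The event $r_s\ge r$ implies $|Z_s|\ge M\sqrt r/2-d(1-\sqrt r)$. We also have $\lambda(r)(1-\sqrt r)\le1$, $|Z_s|\le M$, and $I_0(v)\ge e^v/(C(1+v))$ for an absolute constant $C$. Put $r_*=1-M^{-6}$. Markov's inequality gives, uniformly for $r,r'\in[0,r_*]$,

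$$
\mathbb P(r_R\ge r,\ r_T\ge r')\le M^{O(1)}e^{-\frac M2(\Omega(r)+\Omega(r'))}.\tag{14}
$$

**Step 3: Summation.** The function $F_s$ is continuous and increases strictly from zero. For large $M$, (12) gives $F_s(1)\le M\ln M\le M\Omega(r_*)/2$.

For each integer $0\le i\le F_s(1)$, put $r_{s,i}=\min\{F_s^{-1}(i),r_*\}$. Then $i\le M\Omega(r_{s,i})/2$ by (13) and the preceding bound. Therefore (14) yields

$$
\mathbb Ee^{F_R(r_R)+F_T(r_T)}\le\sum_{i,i'}e^{i+i'+2}\,\mathbb P(r_R\ge r_{R,i},\ r_T\ge r_{T,i'})\le M^{O(1)}.\qquad∎
$$

## Appendix F: Proof of Lemma 7

Reveal the users' channels one at a time. With $D=r_R+r_T$, define, for $0\le u\le N+K$,

$$
X_u=\int\prod_{v\le u}\psi_v\,d\mu,\qquad V_u=\iint e^{\eta MD}\prod_{v\le u}\psi_v(\omega)\psi_v(\omega')\,d\mu\,d\mu.
$$

It suffices to show that $X_{N+K}>0$ with probability tending to one. Put

$$
\varrho_u=X_u/X_{u-1},\qquad Y_u=1+\ln(M^{C_1+2}/X_u^2).
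$$

Stop at the first $u$ for which $V_u>M^{C_1+2}$, or $\varrho_u<1/2$, or $Y_u>M^{1/3}$. We bound the probability of each cause.

**First cause.** Since $\kappa_v\ge1$, Lemma 6 gives $\mathbb EV_u\le M^{C_1}$ for every $u$. By Markov's inequality, this cause has total probability $O(1/M)$.

**Second cause.** Condition on the first $u$ users, and suppose that the process has not stopped. Let $\langle\cdot\rangle$ denote averaging over one or two independent configurations with law proportional to $\prod_{v\le u}\psi_v\,d\mu$. Then

$$
\langle e^{\eta MD}\rangle=V_u/X_u^2\le e^{Y_u-1}.
$$

Hence $Y_u\ge1$ and $\langle\mathbf 1\{\eta MD>Y_u+t\}\rangle\le e^{-t}$ for $t\ge0$. It follows that

$$
\langle D\rangle=O(Y_u/M),\qquad\langle D^2\rangle=O(Y_u^2/M^2),\qquad\langle\mathbf 1\{D>1/2\}\rangle\le e^{-\eta M/4}.
$$

Expand $\varrho_{u+1}=\langle\psi_{u+1}\rangle=1+\zeta_1+\zeta_2$, where $\zeta_1$ is the first Laguerre term and $\zeta_2$ contains the higher terms. By (6), these are centered and orthogonal under the channel of user $u+1$. Since $\kappa_{u+1}(1/2)=O(1)$ and $\kappa_{u+1}(1)=O(M\ln M)$,

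$$
\mathbb E\zeta_1^2=O(Y_u/M),\qquad\mathbb E\zeta_2^2=\Big\langle\sum_{l\ge2}\beta_{u+1,l}^2\,r_{s(u+1)}^l\Big\rangle=O(Y_u^2/M^2).
$$

The variable $\zeta_1$ is a polynomial of degree two in real Gaussians. Hypercontractivity [17] gives $\mathbb E\zeta_1^4\le81(\mathbb E\zeta_1^2)^2$. Applying Markov's inequality to $\zeta_1^4$ and $\zeta_2^2$, we obtain the conditional bounds

$$
\mathbb E\varrho_{u+1}=1,\qquad\mathbb E(\varrho_{u+1}-1)^2=O(Y_u/M),\qquad\mathbb P(\varrho_{u+1}<1/2)=O(M^{-4/3}).\tag{15}
$$

The second cause therefore has total probability $O(M^{-1/3})$.

**Third cause.** Set $\widehat Y_0=Y_0=O(\ln M)$. If the process has not stopped by time $u$, set

$$
\widehat Y_{u+1}=\widehat Y_u+2(1-\varrho_{u+1})+2(1-\varrho_{u+1})^2.
$$

Otherwise set $\widehat Y_{u+1}=\widehat Y_u$.

For $\varrho\ge1/2$ we have $-\ln\varrho\le(1-\varrho)+(1-\varrho)^2$. Thus $Y_u\le\widehat Y_u$ before stopping, and also at the stopping step unless the second cause occurs. Each increment is at least $-1/2$ and starts from a value at least one, so $\widehat Y_u$ is positive.

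By (15), $(1+C/M)^{-u}\widehat Y_u$ is a nonnegative supermartingale for a suitable constant $C$. Since $N+K=O(M)$, the maximal inequality gives

$$
\mathbb P\big(\max_u\widehat Y_u>M^{1/3}\big)=O(M^{-1/3}\ln M).
$$

With probability tending to one the process never stops, and then $X_{N+K}>0$. ∎

## Appendix G: Proofs of Theorem 1 and Corollary 1

In the reductions below, users are added or deleted equally on the two sides, keeping $K/N\to\alpha$.

*Part 1.* We may assume $\epsilon<c_\sigma(\alpha)$. Add users until $N=M+(c_\sigma(\alpha)-\epsilon+o(1))M/\ln M$, apply Lemma 7, and delete the added users.

*Parts 2 and 3.* First suppose that $N/M\to1$. Outside the event in Lemma 3, a feasible configuration on $\mathcal G$ gives both sides $M/2+o(M)$ elements. For fixed $S$, the two events in Lemma 4 involve different users and are independent. Since that lemma holds along arbitrary sequences, its error term is uniform over these $S$. There are at most $2^{\sigma M}$ choices of $S$, so

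$$
\mathbb P(\text{feasible},\ \mathcal G)\le e^{-M\sqrt{\ln M}/4}+\delta^{N-M}e^{c_\sigma(\alpha)M+o(M)}\tag{16}
$$

whenever $\delta\to0$ and $M\delta\to\infty$.

For part 2, delete users until $N=M+(c_\sigma(\alpha)+\epsilon+o(1))M/\ln M$, and take $\delta=(\ln M)/M$. The last term of (16) is $e^{-\epsilon M+o(M)}$, and $\mathbb P(\mathcal G)\to1$.

For part 3, we have $c_\sigma(\alpha)<0$. Along any sequence with $N/M\to1$ and $K/N\to\alpha$, take $\delta=\max\{|N/M-1|,M^{-1/2}\}$. Then $\delta^{N-M}=e^{o(M)}$, and the probability in (16) is eventually at most $e^{c_\sigma(\alpha)M/2}$.

It follows that there is $\epsilon_0\in(0,1)$ for which the same bound holds whenever

$$
M\ge1/\epsilon_0,\qquad|N/M-1|\le2\epsilon_0,\qquad|K/N-\alpha|\le\epsilon_0.
$$

Otherwise, letting $\epsilon_0\to0$ would produce a sequence violating the preceding conclusion. Deleting users until $N/M\to1-\epsilon_0$ proves part 3. ∎

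*Corollary 1.* The configuration from Lemma 7 has bounded normalized gains and satisfies (2) with gaps of at least $1/(M\ln M)$. If $Q=2^b\ge M(\ln M)^4$, Lemma 2 changes each normalized gain by $O(1/(M\ln^2M))$. The order is therefore preserved.

Conversely, if $b\le\log_2M-4$, there are at most $2^{(b+1)M}\le(M/8)^M$ configurations. For each one, the gains on a side are independent and identically distributed with a continuous law, and the two sides are independent. The probability of (2) is thus at most $((N/2)!)^{-2}\le(2e/M)^M$. The union bound is $(e/4)^M\to0$. ∎
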